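# A short proof of exactness and solution recovery in robust multiple objective optimization with SOS-convex polynomial data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jiao and Lee studied multiobjective programs with SOS-convex polynomial data whose constraints depend affinely on parameters in compact spectrahedra. They showed that each ε-constraint scalarization has exact semidefinite relaxations, and that optimal solutions of the moment relaxations, when they exist, yield a robust efficient solution. Their hypotheses are the Slater condition for the scalar problems and strict feasibility of the uncertainty sets. We give a short proof of these results in which the only quoted theorem is the separation theorem for convex sets, applied once. The proof keeps the Slater condition and does not need strict feasibility. An example shows that it applies where a step of the earlier argument fails.

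**Keywords** Multiobjective optimization · Robust optimization · SOS-convex polynomials · Semidefinite relaxations · Separation theorem

**Mathematics Subject Classification** 90C29 · 90C22 · 90C46

## 1 Introduction

We are concerned with the robust multiobjective problem

$$
\text{(RMP)}\qquad \min\ f(x):=\big(f_1(x),\dots,f_p(x)\big)\quad \text{s.t.}\quad g_i(x,u_i)\le 0,\ \ \forall u_i\in\mathcal U_i,\ i\in I,
$$

where $x\in\mathbb R^n$, $I:=\{1,\dots,m\}$, and

$$
g_i(x,u_i):=g_i^0(x)+\sum_{r=1}^{q_i}u_i^r g_i^r(x).
$$

The polynomials $f_1,\dots,f_p$ and $g_i^0,\dots,g_i^{t_i}$ are SOS-convex, and $g_i^{t_i+1},\dots,g_i^{q_i}$ are affine. Each $\mathcal U_i\subset\mathbb R_+^{t_i}\times\mathbb R^{q_i-t_i}$ is a nonempty compact spectrahedron. Problem (RMP) is the worst-case counterpart of the uncertain problem (UMP), which has the same objectives and the constraints $g_i(x,u_i)\le0$ for unknown $u_i\in\mathcal U_i$.

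- For $p=1$ and no uncertainty, exact semidefinite relaxations under the Slater condition go back to Lasserre (2009), who built on Helton and Nie (2010). Robust versions are due to Jeyakumar et al. (2015) and, for spectrahedral uncertainty, to Chieu et al. (2018).
- For $p\ge2$, Jiao and Lee (2021) combined these relaxations with the ε-constraint method (Chankong and Haimes 1983). Under the Slater condition and a strict feasibility condition on the $\mathcal U_i$, they proved a zero duality gap theorem and recovered a robust efficient solution from optimal solutions of $p$ semidefinite programs.

Let $P$ be the value of one scalar problem, $D$ the value of its sum of squares relaxation, and $S$ the value of its moment relaxation. Following Chieu et al. (2018), Jiao and Lee prove

$$
P\le D\le S\le P .
$$

Their first inequality uses Lagrangian duality, a minimax theorem, the attainment theorem of Belousov and Klatte (2002), and a lemma of Helton and Nie. The last one uses strong duality for semidefinite programs to lift each feasible point to the moment relaxation, and this is where strict feasibility enters. A Jensen inequality of Lasserre is then brought in to recover solutions. The recent two-stage extension by Jiang et al. (2026) also reaches its sum of squares certificates through a minimax theorem and the Helton–Nie lemma, and it assumes strict feasibility for the exactness of its moment relaxation.

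We go around the cycle in the opposite direction:

$$
D\le P\le S\le D .
$$

The first inequality follows by evaluating a polynomial at a feasible point. The second is the Jensen inequality, which is needed for recovery in any case. The third comes from one separating hyperplane. No point has to be lifted, no minimum and maximum are exchanged, and no polynomial has to attain its infimum. This gives the following.

(i) Under the Slater condition alone, $P=D=S$, and every optimal solution of the moment relaxation yields an optimal solution of the scalar problem (Theorems 3.1 and 3.2).

(ii) If each of $p$ successive scalar problems satisfies the Slater condition and its moment relaxation has an optimal solution, then the last point recovered is a robust efficient solution (Theorems 3.3 and 3.4).

These statements contain Theorems 3.1–3.4 of Jiao and Lee (2021), and we number them accordingly.

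The individual ideas have precedents. Lemma 2.1 is due to Lasserre (2009), the first assertion of Lemma 3.1 is essentially Lemma 4.1 of Chieu et al. (2018), and Lemma 3.2 is the computation in the recovery proof of Jiao and Lee. We prove all three in full.

The closest argument known to us is that of Huang and Nie (2024, Sect. 3.4). They combine the Jensen inequality with strong duality for SOS-convex matrix constraints without uncertainty, a setting in which every feasible point lifts automatically. Our separation step is modeled on the textbook proof of Slater's theorem (Boyd and Vandenberghe 2004, Sect. 5.3.2). It also follows the principle that an interior point closes the gap between moment and sum of squares relaxations (Lasserre 2001; Schweighofer 2005). Hypotheses that pair a bounded uncertainty set with a Slater point appear in the general duality theory of Zhen et al. (2021). Our contribution is the reversed arrangement, in which one separation handles the uncertainty and the sum of squares certificate together.

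Section 2 fixes notation. Section 3 contains the proofs, Sect. 4 works out an example, and Sect. 5 concludes.

## 2 Notation and preliminaries

Inequalities between vectors are componentwise. For symmetric matrices, $\langle X,Y\rangle:=\operatorname{trace}(XY)$, and $X\succeq0$ means that $X$ is positive semidefinite. Recall that $X\succeq0$ if and only if $\langle X,Y\rangle\ge0$ for all $Y\succeq0$.

Fix any integer $d\ge1$ such that all $f_k$ and $g_i^r$ belong to $\mathbb R[x]_{2d}$, the space of polynomials of degree at most $2d$. Let $v_d(x)$ be the column vector of the monomials of degree at most $d$. A polynomial in $\mathbb R[x]_{2d}$ is a sum of squares exactly when it equals $v_d^TXv_d$ for some $X\succeq0$. Indeed, leading forms of squares cannot cancel, so the polynomials being squared have the form $a_\ell^Tv_d$, and these correspond to $X=\sum_\ell a_\ell a_\ell^T$.

For $y=(y_\alpha)_{|\alpha|\le2d}$, let $L_y$ be the linear functional on $\mathbb R[x]_{2d}$ with $L_y(x^\alpha)=y_\alpha$. Put

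$$
x(y):=\big(L_y(x_1),\dots,L_y(x_n)\big),\qquad M_d(y):=L_y(v_dv_d^T),
$$

where $L_y$ acts entrywise. For every symmetric $X$,

$$
L_y(v_d^TXv_d)=\langle X,M_d(y)\rangle. \tag{1}
$$

**Definition 2.1** (Helton and Nie 2010; Ahmadi and Parrilo 2013) A polynomial $h$ is *SOS-convex* if $h(x)-h(z)-\nabla h(z)^T(x-z)$ is a sum of squares in $(x,z)$.

This expression is linear in $h$ and vanishes when $h$ is affine. Hence $g_i(\cdot,u_i)$ is SOS-convex for every $u_i\in\mathcal U_i$.

**Lemma 2.1** *Let $h\in\mathbb R[x]_{2d}$ be SOS-convex. If $y_0=1$ and $M_d(y)\succeq0$, then $h(x(y))\le L_y(h)$.*

*Proof* Substituting $z=x(y)$ in Definition 2.1 gives $h(x)-h(z)-\nabla h(z)^T(x-z)=v_d(x)^TXv_d(x)$ for some $X\succeq0$. Apply $L_y$. The gradient term disappears, and (1) gives $L_y(h)-h(z)=\langle X,M_d(y)\rangle\ge0$. □

The following is the one result that we use without proof.

**Proposition 2.1** (Rockafellar 1970, Theorem 11.3) *If $C_1$ and $C_2$ are disjoint nonempty convex subsets of a finite-dimensional Euclidean space, then there is $w\ne0$ such that $\inf_{\xi\in C_1}\langle w,\xi\rangle\ge\sup_{\xi\in C_2}\langle w,\xi\rangle$.*

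## 3 Finding efficient solutions of (RMP)

Given symmetric matrices $A_i^0,\dots,A_i^{q_i}$, write $A_i(\lambda_i):=\sum_{r=0}^{q_i}\lambda_i^rA_i^r$ for $\lambda_i=(\lambda_i^0,\dots,\lambda_i^{q_i})$. The uncertainty sets are

$$
\mathcal U_i=\{u_i\in\mathbb R_+^{t_i}\times\mathbb R^{q_i-t_i}: A_i(1,u_i)\succeq0\},\qquad i\in I,
$$

and they are nonempty and compact throughout. Let $K$ be the feasible set of (RMP).

**Definition 3.1** A point $\bar x\in K$ is a *robust efficient solution* of (UMP), or an *efficient solution* of (RMP), if every $x\in K$ with $f(x)\le f(\bar x)$ satisfies $f(x)=f(\bar x)$.

Fix $j\in\{1,\dots,p\}$ and $\epsilon\in\mathbb R^p$. The scalar problem is

$$
(\mathrm{RP}_j(\epsilon))\qquad \inf\ f_j(x)\quad\text{s.t.}\quad x\in K_j(\epsilon):=\{x\in K: f_k(x)\le\epsilon_k,\ k\ne j\}.
$$

Let $\Lambda$ be the set of multipliers $(\mu,\lambda)$ satisfying

$$
\mu_k\ge0\ \ (k\neq j),\qquad \lambda_i^0,\dots,\lambda_i^{t_i}\ge0\ \text{ and }\ A_i(\lambda_i)\succeq0\ \ (i\in I).
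$$

For arbitrary $\mu$ and $\lambda$, put

$$
G_{\mu,\lambda}:=\sum_{k\ne j}\mu_k(f_k-\epsilon_k)+\sum_{i\in I}\sum_{r=0}^{q_i}\lambda_i^rg_i^r .
$$

The sum of squares relaxation is

$$
(\mathrm{SDD}_j(\epsilon))\qquad \sup\ \gamma\quad\text{s.t.}\quad f_j+G_{\mu,\lambda}-\gamma=v_d^TXv_d,\quad X\succeq0,\quad(\mu,\lambda)\in\Lambda .
$$

Equating coefficients gives the semidefinite program of the same name in Jiao and Lee (2021). The moment relaxation, in the variables $y$ and $Z=(Z_1,\dots,Z_m)$, is

$$
\begin{aligned}
(\mathrm{SDP}_j(\epsilon))\qquad \inf\ \ &L_y(f_j)\\
\text{s.t.}\ \ &L_y(f_k)-\epsilon_k\le0, &&k\ne j,\\
&L_y(g_i^r)+\langle A_i^r,Z_i\rangle\le0, &&i\in I,\ 0\le r\le t_i,\\
&L_y(g_i^r)+\langle A_i^r,Z_i\rangle=0, &&i\in I,\ t_i<r\le q_i,\\
&M_d(y)\succeq0,\quad y_0=1,\quad Z_i\succeq0, &&i\in I.
\end{aligned}
$$

We denote the optimal values of these three problems by $P$, $D$ and $S$, in this order. Infinite values are allowed, with $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$.

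**Definition 3.2** A *Slater point* of $(\mathrm{RP}_j(\epsilon))$ is a point $\hat x$ with $f_k(\hat x)<\epsilon_k$ for all $k\ne j$ and $g_i(\hat x,u_i)<0$ for all $u_i\in\mathcal U_i$, $i\in I$. The *Slater condition* holds if such a point exists.

The additional *strict feasibility condition* of Jiao and Lee asks that each $A_i(1,\hat u_i)$ be positive definite for some $\hat u_i\in\mathcal U_i$. We shall not use it.

The first lemma relates the multipliers to the scalar problem, and the second does the same for the moments.

**Lemma 3.1** *Let $(\mu,\lambda)\in\Lambda$. Then $\lambda_i=\lambda_i^0\,(1,u_i)$ for some $u_i\in\mathcal U_i$, $i\in I$. Consequently, $G_{\mu,\lambda}\le0$ on $K_j(\epsilon)$, and $G_{\mu,\lambda}(\hat x)<0$ at every Slater point $\hat x$ unless $(\mu,\lambda)=0$.*

*Proof* Write $\lambda_i=(\lambda_i^0,\lambda_i')$. If $\lambda_i^0>0$, take $u_i=\lambda_i'/\lambda_i^0$. If $\lambda_i^0=0$, take any $u_i\in\mathcal U_i$. Then $u_i+s\lambda_i'\in\mathcal U_i$ for all $s\ge0$, so $\lambda_i'=0$ because $\mathcal U_i$ is bounded. The remaining assertions follow from

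$$
G_{\mu,\lambda}=\sum_{k\ne j}\mu_k(f_k-\epsilon_k)+\sum_{i\in I}\lambda_i^0\,g_i(\cdot,u_i). \qquad\square
$$

**Lemma 3.2** *If $(y,Z)$ is feasible for $(\mathrm{SDP}_j(\epsilon))$, then $x(y)\in K_j(\epsilon)$ and $f_j(x(y))\le L_y(f_j)$.*

*Proof* By Lemma 2.1, $f_k(x(y))\le L_y(f_k)$ for every $k$, and $L_y(f_k)\le\epsilon_k$ for $k\ne j$. Let $u_i\in\mathcal U_i$ and put $u_i^0:=1$. Since $u_i^r\ge0$ for $r\le t_i$, Lemma 2.1 and the constraints give

$$
g_i(x(y),u_i)\le\sum_{r=0}^{q_i}u_i^rL_y(g_i^r)\le-\langle A_i(1,u_i),Z_i\rangle\le0. \qquad\square
$$

We now prove the zero duality gap theorem.

**Theorem 3.1** *If the Slater condition holds for $(\mathrm{RP}_j(\epsilon))$, then $P=D=S$. If, moreover, this value is finite, then $(\mathrm{SDD}_j(\epsilon))$ attains it.*

*Proof* If $(\gamma,\mu,\lambda,X)$ is feasible for $(\mathrm{SDD}_j(\epsilon))$, then $f_j-\gamma=v_d^TXv_d-G_{\mu,\lambda}\ge0$ on $K_j(\epsilon)$ by Lemma 3.1. Thus $D\le P$. Lemma 3.2 gives $P\le S$. It remains to show that $D\ge\gamma$ for every real number $\gamma\le S$.

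Let $C_1$ consist of the points

$$
\Big(L_y(f_j)-\gamma,\ \ \big(L_y(f_k)-\epsilon_k\big)_{k\ne j},\ \ \big(L_y(g_i^r)+\langle A_i^r,Z_i\rangle\big)_{i,r},\ \ -M_d(y)\Big)
$$

with $y_0=1$ and all $Z_i\succeq0$. In the same space, let $C_2$ consist of the points $(a,b,c,Y)$ with

$$
a<0,\qquad b\le0,\qquad c_i^r\le0\ \ (r\le t_i),\qquad c_i^r=0\ \ (r>t_i),\qquad -Y\succeq0 .
$$

Both sets are nonempty and convex. They are disjoint, since a common point would come from a feasible solution of $(\mathrm{SDP}_j(\epsilon))$ with $L_y(f_j)<\gamma$. Let $w=(\tau,\mu,\lambda,X)\ne0$ separate them as in Proposition 2.1.

On $C_2$, which is invariant under positive scaling, $\langle w,\cdot\rangle$ is bounded above, so its supremum there is $0$. Hence $\tau\ge0$, $\mu\ge0$, $\lambda_i^r\ge0$ for $r\le t_i$, and $X\succeq0$. By (1), the inequality $\langle w,\cdot\rangle\ge0$ on $C_1$ reads

$$
L_y\big(\tau(f_j-\gamma)+G_{\mu,\lambda}-v_d^TXv_d\big)+\sum_{i\in I}\langle A_i(\lambda_i),Z_i\rangle\ge0
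$$

whenever $y_0=1$ and all $Z_i\succeq0$. Scaling $Z_i$ shows that $A_i(\lambda_i)\succeq0$, so $(\mu,\lambda)\in\Lambda$. Now take $Z=0$. Since the $y_\alpha$ with $\alpha\ne0$ are unrestricted, the polynomial inside $L_y$ must be a constant $\delta\ge0$. That is,

$$
\tau(f_j-\gamma)+G_{\mu,\lambda}=v_d^TXv_d+\delta. \tag{2}
$$

Suppose that $\tau=0$. Evaluating (2) at a Slater point gives $G_{\mu,\lambda}(\hat x)\ge0$, so $(\mu,\lambda)=0$ by Lemma 3.1. Write $X=\sum_\ell a_\ell a_\ell^T$. Then (2) says that $\sum_\ell(a_\ell^Tv_d)^2+\delta$ vanishes identically, so every $a_\ell$ is zero. This contradicts $w\ne0$.

We may therefore scale $w$ so that $\tau=1$. By (2), $(\gamma+\delta,\mu,\lambda,X)$ is feasible for $(\mathrm{SDD}_j(\epsilon))$, and so $D\ge\gamma$. If $S$ is finite, the choice $\gamma=S$ produces an optimal solution. □

**Remark 3.1** The multiplier $X$ of the moment constraint is itself the Gram matrix of the certificate. This is why we never have to show that a nonnegative Lagrangian is a sum of squares. The equality $P=D$ was already known under the Slater condition alone (Chieu et al. 2018, Theorem 4.1; Jiao and Lee 2021, Remark 3.1). Those papers use strict feasibility for $S=P$ and for the next theorem.

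**Theorem 3.2** *Suppose that the Slater condition holds for $(\mathrm{RP}_j(\epsilon))$. If $(\bar y,\bar Z)$ is optimal for $(\mathrm{SDP}_j(\epsilon))$, then $x(\bar y)$ is optimal for $(\mathrm{RP}_j(\epsilon))$.*

*Proof* By Lemma 3.2 and Theorem 3.1, $x(\bar y)\in K_j(\epsilon)$ and $f_j(x(\bar y))\le L_{\bar y}(f_j)=S=P$. □

The passage from the scalar problems to (RMP) needs only the definition of efficiency.

**Theorem 3.3** *Let $\bar x_{(0)}\in K$. For $j=1,\dots,p$ in turn, put $\bar\epsilon_{(j)}:=f(\bar x_{(j-1)})$ and suppose that $\bar x_{(j)}$ is optimal for $(\mathrm{RP}_j(\bar\epsilon_{(j)}))$. Then $\bar x_{(p)}$ is a robust efficient solution of* (UMP).

*Proof* The point $\bar x_{(j-1)}$ is feasible for the $j$th problem. Hence $f(\bar x_{(j)})\le f(\bar x_{(j-1)})$, by optimality in component $j$ and by feasibility in the others. Let $x\in K$ satisfy $f(x)\le f(\bar x_{(p)})$. Then $x$ is feasible for all $p$ problems, so $f_j(x)\ge f_j(\bar x_{(j)})\ge f_j(\bar x_{(p)})$ for every $j$. Thus $f(x)=f(\bar x_{(p)})$. □

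**Theorem 3.4** *Let $\bar x_{(0)}\in K$. For $j=1,\dots,p$ in turn, put $\bar\epsilon_{(j)}:=f(\bar x_{(j-1)})$. Suppose that the Slater condition holds for $(\mathrm{RP}_j(\bar\epsilon_{(j)}))$ and that $(\mathrm{SDP}_j(\bar\epsilon_{(j)}))$ has an optimal solution $(\bar y_{(j)},\bar Z_{(j)})$, and put $\bar x_{(j)}:=x(\bar y_{(j)})$. Then $\bar x_{(p)}$ is a robust efficient solution of* (UMP).

*Proof* By Theorem 3.2, each $\bar x_{(j)}$ is optimal for $(\mathrm{RP}_j(\bar\epsilon_{(j)}))$, so Theorem 3.3 applies. □

## 4 A numerical example

The following example can be checked by hand. It satisfies our hypotheses, but strict feasibility fails, and so does the lifting step of the earlier proof.

**Example 4.1** Let $n=p=d=2$, $m=1$, $t_1=0$ and $q_1=2$, and omit the index $i$. Take

$$
f_1=-x_1+x_2,\qquad f_2=-x_1-x_2,\qquad g^0=x_2^4-1,\qquad g^1=x_1,\qquad g^2=x_2,
$$

$$
A(\lambda)=\begin{pmatrix}\lambda^0+\lambda^1&0&\lambda^2\\0&\lambda^0-\lambda^1&0\\ \lambda^2&0&0\end{pmatrix}.
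$$

The polynomial $g^0$ is SOS-convex because $s^4-z^4-4z^3(s-z)=(s-z)^2\big((s+z)^2+2z^2\big)$. We have $\mathcal U=[-1,1]\times\{0\}$ and $K=\{x:|x_1|+x_2^4\le1\}$. The zero diagonal entry of $A$ rules out strict feasibility. In the moment relaxation, the robust constraint becomes

$$
y_{0,4}-1+Z_{11}+Z_{22}\le0,\qquad y_{1,0}+Z_{11}-Z_{22}=0,\qquad y_{0,1}+2Z_{13}=0. \tag{3}
$$

Start from $\bar x_{(0)}=(0,1)\in K$. This point cannot be lifted. Indeed, if $(y,Z)$ were feasible with $x(y)=(0,1)$, Lemma 2.1 would give $y_{0,4}\ge1$. Then $Z_{11}=0$ by (3), and hence $Z_{13}=0$, contrary to the last equation of (3).

The first scalar problem has the constraint $f_2\le-1$ and the Slater point $(3/4,1/2)$. Let $\bar y$ be the vector of monomials evaluated at $(1,0)$, and let $\bar Z=\operatorname{diag}(0,1,0)$. This pair is feasible for the moment relaxation and has objective value $-1$. The identity

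$$
f_1+(f_2+1)+2g^0+2g^1+1=2x_2^4, \tag{4}
$$

together with $A(2,2,0)\succeq0$, shows that $D\ge-1$. So $(\bar y,\bar Z)$ is optimal, and $\bar x_{(1)}=(1,0)$.

The second scalar problem has the constraint $f_1\le-1$ and the Slater point $(3/4,-1/2)$. Since (4) is symmetric in $f_1$ and $f_2$, the same pair is again optimal. By Theorem 3.4, $(1,0)$ is a robust efficient solution.

**Remark 4.1** The Slater condition cannot simply be deleted as well. Keep $A$, but take $g^0=g^1=0$, $g^2=f_1=f_2=x_2$ and $\epsilon=0$. Then $K=\mathbb R^2$ and $P=-\infty$. The moment constraints force $Z_{11}=0$ and hence $y_{0,1}=0$. Thus $S=0$, and this value is attained, although (RMP) has no efficient solution.

## 5 Conclusions

For SOS-convex data with affine uncertainty over nonempty compact spectrahedra, exactness of both relaxations follows from the Slater condition by one application of the separation theorem and two short lemmas, one of which rests on the Jensen inequality. Strict feasibility of the uncertainty sets is not needed. As in Jiao and Lee (2021), the recovery of a robust efficient solution assumes that each of the $p$ scalar problems has a Slater point and that each moment relaxation has an optimal solution.
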